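# Attenuation Depth Determines the Speed of Local Voltage Regulation on Linearized Radial Grids, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local voltage regulation rules are usually rated by the condition number $\kappa$ of the voltage sensitivity matrix, and accelerated rules settle in about $\sqrt\kappa$ steps on single-phase grids. This paper asks how many steps the best local rule needs, whatever its form. The setting is a linearized single- or three-phase radial feeder with known positive-definite line matrices, constant loads, and capacity-limited inverters at any subset of buses. The answer is a quantity $A$, called the attenuation depth. For zero reactive power costs and a sufficiently small inverse-polynomial tolerance, every rule that withstands inverse-polynomial sensing errors needs $A$ steps, up to logarithmic factors. Conversely, under sufficiently small inverse-polynomial sensing errors, a synchronized local rule settles in $A$ steps, up to logarithmic factors, for any costs and with binding limits. On three-phase feeders, both bounds also depend on the definiteness margin of the lines. Consequently, no local rule improves on $\sqrt\kappa$ by more than logarithmic factors on a uniform line. On a binary tree with $N$ buses, polylogarithmically many steps suffice, although $\sqrt\kappa\geq\sqrt N$.

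## I. Introduction

Inverters can correct voltage excursions quickly, but many feeders have no communication network to coordinate them. Each inverter must then choose its reactive injection from its own voltage readings. Every update consumes a control period, so the number of updates limits how quickly a change in load can be absorbed.

Most analyses view a local rule as an optimization algorithm, following [2]. Kekatos, Zhang, Giannakis, and Baldick [1], [3] added Nesterov momentum to a proximal gradient rule and obtained $O(\sqrt\kappa\log(1/\epsilon))$ steps on single-phase grids. For three-phase grids, where the sensitivity matrix is not symmetric, they proved that the unaccelerated rule reaches an equilibrium. Bus-dependent step sizes are studied in [4] and combined with momentum in [5]. The $\sqrt\kappa$ estimate remains the benchmark in [6], which lists accelerated multiphase convergence as open.

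Known impossibility results concern the steady states of particular classes of rules [7], [8]. For one specific rule, lines were found to be harder than stars [9]. Lower bounds from optimization do not settle the question of speed. They rely on an unknown objective [10] or on messages that advance one hop per step [11]. A feeder, in contrast, may be known exactly, and an injection is felt everywhere at once. Inverters can even signal through their actions, as in decentralized control [12] and in power talk for DC microgrids [13].

This work makes three contributions. First, Section III proves a lower bound for all local rules, including nonlinear and time-varying ones. It assumes zero reactive power costs, a small tolerance, and imperfect sensors. Second, Section IV constructs a rule that matches this bound up to logarithmic factors and the definiteness margin, given sufficiently accurate sensors. It reaches the constrained minimizer of [1] on single-phase feeders and the equilibrium of [1] on three-phase feeders. Third, Section V shows that the accelerated rule of [1] is nearly optimal on a line, while neither $\sqrt\kappa$ nor the depth of the tree gives the right answer in general. All results concern linearized grids with constant loads. I know of no published bounds of this kind for unrestricted local rules.

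Several tools are borrowed. The counting step resembles data-rate arguments in control [14], and the decay estimate follows the energy method for Saint-Venant's principle [15]. The scheme uses preconditioning by a simpler graph [16], heavy-path decomposition [17], and successive grid refinement [18].

Regarding *notation*, boldface letters are vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\mathbf a\|_{\mathbf H}^2:=\mathbf a^\top\mathbf H\mathbf a$. The first canonical vector is $\mathbf e_1$. Logarithms are natural unless a base is shown. An *antichain* is a set of buses none of which descends from another.

## II. Radial Grid and Controller Modeling

### A. Modeling of Single- and Multi-Phase Grids

Buses $0,\dots,N$ form a tree rooted at the substation $0$. Line $n$ joins bus $n$ to its parent $\pi_n$, and $\mathcal D_n$ consists of $n$ and its descendants. Every bus carries $\nu\in\{1,3\}$ phases. Let $\mathbf u_n\in\mathbb R^\nu$ be the deviation of its squared voltage magnitudes from nominal. Let $\mathbf P_n$ and $\mathbf Q_n$ be the sums over $\mathcal D_n$ of the active and reactive injections $\mathbf p_m$ and $\mathbf q_m$. Written line by line, the model of [1] is

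$$\mathbf u_n-\mathbf u_{\pi_n}=\mathbf R_n\mathbf P_n+\mathbf X_n\mathbf Q_n,\qquad \mathbf u_0=\mathbf 0.\tag{1}$$

For $\nu=1$, $\mathbf R_n+j\mathbf X_n$ is twice the line impedance. For $\nu=3$, it equals $2\operatorname{diag}(\boldsymbol\alpha^*)\mathbf Z_n\operatorname{diag}(\boldsymbol\alpha)$, where $\mathbf Z_n$ is the phase impedance matrix and $\boldsymbol\alpha=[1\;\,e^{-j2\pi/3}\;\,e^{j2\pi/3}]^\top$. Put $b_n:=\|\mathbf X_n\|>0$, and assume that for some $\gamma\in(0,1]$,

$$\mathbf a^\top\mathbf X_n\mathbf a\geq\gamma b_n\|\mathbf a\|^2\quad\text{for all }\mathbf a\text{ and }n.\tag{2}$$

Single-phase grids have $\gamma=1$. A transposed three-phase line with self and mutual reactances $x_s>x_m\geq0$ and mutual resistance $r_m$ has $\gamma=(x_s-x_m)/|x_s+x_m/2+3jr_m/2|$, whatever its length.

Inverters occupy a nonempty set $\mathcal I\subseteq\{1,\dots,N\}$ and serve all phases of their buses. Elsewhere $\mathbf q_n=\mathbf 0$. From now on, $\mathbf q$ and $\mathbf u$ stack the entries on $\mathcal I$ only. Writing $\mathbf Q=\mathbf W\mathbf q$ and $\mathbf B:=\operatorname{bdiag}(\{\mathbf X_n\})$ gives

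$$\mathbf u(\mathbf q)=\mathbf X\mathbf q+\mathbf d,\qquad \mathbf X:=\mathbf W^\top\mathbf B\mathbf W,$$

where $\mathbf d$ is the effect of the loads.

Delete all subtrees without inverters. If an inverter-free bus $n\neq0$ has only one child, merge its two lines by adding their matrices. Neither operation changes $\mathbf X$, and all parameters below refer to the reduced feeder. Thus **every bus $n\neq0$ has an inverter or at least two children**. The lower bound needs no loads on removed buses, and the scheme works for every $\mathbf d$.

### B. Local Rules

Let $g(\mathbf q):=\sum_i c_i|q_i|$ if $|q_i|\leq\bar q_i$ for all $i$, and $g(\mathbf q):=\infty$ otherwise. Here $c_i\geq0$ and $\bar q_i>0$. By (2), there is a unique $\mathbf q^\star$ with

$$-\mathbf u(\mathbf q^\star)\in\partial g(\mathbf q^\star).\tag{3}$$

This is the minimizer sought in [1] for $\nu=1$, and the equilibrium studied there for $\nu=3$.

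The loads are constant and unknown, with $\|\mathbf p\|_\infty\leq1$, and $\mathbf q^0=\mathbf 0$. At step $t$, inverter $n$ reads $\mathbf u_n(\mathbf q^t)$ with an error of at most $\sigma$ per entry. A *local rule* sets $\mathbf q_n^{t+1}$, within the limits, to an arbitrary function of that inverter's readings up to time $t$. The function may depend on $n$, $t$, and all feeder data. Loads and line flows are not measured.

Let $T^\star$ be the least $T$ for which some local rule guarantees

$$\|\mathbf u(\mathbf q^t)-\mathbf u(\mathbf q^\star)\|_\infty\leq\epsilon\quad\text{for all }t\geq T,\tag{4}$$

for all loads and all error sequences. Finally, let $\Gamma\geq2$ be an upper bound on

$$N,\quad 1/\gamma,\quad b_n,\quad 1/b_n,\quad \|\mathbf R_n\|,\quad \|\mathbf R_n^{-1}\|,\quad \bar q_i,\quad 1/\bar q_i.$$

The bounds on $\mathbf R_n$ and its inverse are needed only for the lower bound.

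### C. Attenuation Depth

Regard each line as a resistor of value $b_n$, and ground all inverter buses. The resistance seen from $\pi_n$ into line $n$ is

$$\rho_n=b_n\ \text{ if }n\in\mathcal I,\qquad \rho_n=b_n+\Big(\sum_{c:\,\pi_c=n}\rho_c^{-1}\Big)^{-1}\ \text{ otherwise}.$$

Line $n$ drops the fraction $w_n:=b_n/\rho_n\in[\Gamma^{-3},1]$ of a potential applied at $\pi_n$. Define

$$\Phi_0:=0,\qquad \Phi_n:=\Phi_{\pi_n}+w_n,\qquad A:=\max_n\Phi_n.$$

We call $A\geq1$ the *attenuation depth*. It equals the depth of the tree when every bus has an inverter, and can be much smaller otherwise.

Dirichlet's principle [19, Ch. 2] states that

$$\frac1{\rho_n}=\min\Big\{\sum_{k\in\mathcal D_n}\frac{(\phi_k-\phi_{\pi_k})^2}{b_k}:\ \phi_{\pi_n}=1,\ \phi=0\text{ on }\mathcal I\cap\mathcal D_n\Big\}.\tag{5}$$

The minimizer $\phi^{(n)}$ obeys $\phi_k=(1-w_k)\phi_{\pi_k}$ and drives the current $\phi_{\pi_k}/\rho_k$ through line $k$.

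## III. Limits for Local Rules

**Proposition 1.** *If all $c_i=0$, $\epsilon\leq\Gamma^{-18}$, and $0<\sigma\leq1$, then for an absolute constant $c>0$,*

$$T^\star\geq\frac{c\,\gamma^2A}{\log\Gamma\,\log(\Gamma/\sigma)}.$$

The idea is that a successful rule must reveal the loads through the flow at the feeder head, and this flow carries few bits per step.

Fix a path from the substation with first line $n_1$, and a number $\Delta>0$. At each step, imagine a phantom injection $\boldsymbol\xi^t$ at the last bus of the path. Choose it with $\|\boldsymbol\xi^t\|_\infty\leq\Delta/2$ so that $\mathbf Q_{n_1}^t+\boldsymbol\xi^t\in(\Delta\mathbb Z)^\nu$. Let the sensing errors be the voltages that the phantom would cause. Call $(\mathbf Q_{n_1}^t+\boldsymbol\xi^t)_{t=1}^T$ the *record* of the run.

**Proposition 2.** *Consider two load vectors whose flows $\mathbf P_k$ vanish off the path and first differ on line $n$. If a local rule produces the same record for both, then $\mathbf Q_n^T+\boldsymbol\xi^T$ is the same in both runs.*

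*Proof.* Suppose that the set points outside $\mathcal D_n$ agree at time $t\leq T$, as they do at $t=0$. Count the phantom as an injection. The flow on a path line $k$ at or above $n$ is the head flow minus the injections in $\mathcal D_{n_1}\setminus\mathcal D_k$, so it agrees. Every other line outside $\mathcal D_n$ has a subtree disjoint from $\mathcal D_n$, so its flow agrees too. By (1), all readings outside $\mathcal D_n$ agree, and hence so do the next set points there. Induction up to time $T$ proves the claim. ∎

The Appendix constructs $2^K$ load patterns, with $K$ at least of order $\gamma^2A/\log\Gamma$, any two of which require different reactive flows on the first line where they differ. Their records must be distinct, and counting records proves Proposition 1.

*Remark 1.* Worst-case errors are not essential. With a smaller $c$, the bound also holds for randomized rules under independent $\mathcal N(0,\sigma^2)$ errors, if (4) must hold with probability at least $3/4$ for every load. The Appendix gives the proof.

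## IV. A Scheme for Single- and Multi-Phase Grids

**Proposition 3.** *There is an absolute constant $C$ such that, for all costs $c_i\geq0$, all $0<\epsilon\leq1$, and all $\sigma\leq(\epsilon/\Gamma)^C$,*

$$T^\star\leq C\gamma^{-3}A\log^6(\Gamma/\epsilon).$$

**Corollary 1.** *Let all $c_i=0$, $\epsilon=\Gamma^{-a}$, and $\sigma=\Gamma^{-a'}$, for fixed $a\geq18$ and $a'\geq C(a+1)$. Then, on every feeder,*

$$\Omega(\gamma^2A/\log^2\Gamma)\leq T^\star\leq O(\gamma^{-3}A\log^6\Gamma).$$

To prove Proposition 3, replace $\Gamma$ by $\Gamma/\epsilon$, so that $\epsilon\geq1/\Gamma$. Write $\mathrm{poly}$ for any quantity bounded by $\Gamma^{O(1)}$.

Each inverter stores its reading at $t=0$. To *probe* with a poly-bounded vector $\mathbf a$, the inverters inject $\lambda\mathbf a$, where $\lambda=1/\mathrm{poly}$ respects the limits. They subtract their stored readings from the new ones and divide by $\lambda$. In one step, each learns its entry of $\mathbf X\mathbf a$ within $\sigma\,\mathrm{poly}$. The scheme builds on this operation through four results, proved in the Appendix.

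### A. Sensing Upstream Voltages

Simultaneous probes in different subtrees interfere through shared lines. A subtree feels this interference only through the voltage at its root. That voltage can be recovered even when the root has no sensor.

**Proposition 4.** *Let $\mathcal S$ be an antichain. Let $\mathbf a$ be poly-bounded and supported on $\bigcup_{s\in\mathcal S}\mathcal D_s$, with each inverter knowing its own entry. In 13 steps, for all $s\in\mathcal S$ at once, every inverter in $\mathcal D_s$ can learn the voltage that $\mathbf a$ causes at $s$, within $\sigma\,\mathrm{poly}$.*

### B. A Shallow Surrogate Feeder

Call bus $n$ *marked* if $\lfloor4\Phi_n\rfloor>\lfloor4\Phi_{\pi_n}\rfloor$. All inverter buses are marked, since they have $w_n=1$. The *surrogate tree* joins each marked bus $n$ to its nearest marked ancestor, or to the substation if there is none, by a line of reactance $\rho_n$. Its depth is at most $4A$, and its phases are uncoupled. Its sensitivity matrix is the symmetric matrix $\mathbf H$ given by

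$$\|\mathbf q\|_{\mathbf H}^2=\sum_{n\text{ marked}}\rho_n\|\mathbf Q_n\|^2.$$

**Proposition 5.** *Every $\mathbf q$ satisfies*

$$\tfrac1{16}\|\mathbf q\|_{\mathbf H}^2\leq\sum_{n=1}^Nb_n\|\mathbf Q_n\|^2\leq\tfrac43\|\mathbf q\|_{\mathbf H}^2.$$

### C. Summing over Subtrees

Fix a resolution $\tau=1/\mathrm{poly}$. Suppose that, for every marked $n$, each inverter $k\in\mathcal D_n$ holds a poly-bounded number $a_{n,k}\in\tau\mathbb Z$. A *sum round* delivers $\sum_ka_{n,k}$ exactly to all inverters in $\mathcal D_n$, for every marked $n$. A sum with one nonzero term is a broadcast.

**Proposition 6.** *For sufficiently small $\sigma=1/\mathrm{poly}$, a sum round can be carried out in $O(\gamma^{-1}A\log^2\Gamma)$ steps.*

### D. Constrained Reactive Support

Set $\mu:=\gamma/32$. Sum rounds suffice to solve the constrained problem on the surrogate.

**Proposition 7.** *Suppose each inverter knows its entry of a vector $\mathbf d'$, and let*

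$$\mathbf q^\circ:=\arg\min_{\mathbf q}\ \tfrac1{2\mu}\|\mathbf q\|_{\mathbf H}^2+\mathbf q^\top\mathbf d'+g(\mathbf q).\tag{6}$$

*For any prescribed accuracy $1/\mathrm{poly}$, the inverters can find their entries of $\mathbf q^\circ$ and $\mathbf H\mathbf q^\circ/\mu$ in $O(\log^3\Gamma)$ sum rounds. The computed set points respect the limits.*

It remains to correct for the difference between the surrogate and the feeder.

*Proof of Proposition 3.* Consider the map

$$\Psi(\mathbf q'):=\arg\min_{\mathbf q}\ g(\mathbf q)+\mathbf q^\top\mathbf u(\mathbf q')+\tfrac1{2\mu}\|\mathbf q-\mathbf q'\|_{\mathbf H}^2,$$

which fixes $\mathbf q^\star$ by (3). Proposition 5 and (2) give

$$\mathbf a^\top\mathbf X\mathbf a\geq\tfrac\gamma{16}\|\mathbf a\|_{\mathbf H}^2,\qquad |\mathbf a_1^\top\mathbf X\mathbf a_2|\leq\tfrac43\|\mathbf a_1\|_{\mathbf H}\|\mathbf a_2\|_{\mathbf H}.$$

Hence

$$\|(\mathbf I-\mu\mathbf H^{-1}\mathbf X)\mathbf a\|_{\mathbf H}^2\leq\Big(1-\frac{\mu\gamma}8+\frac{16\mu^2}9\Big)\|\mathbf a\|_{\mathbf H}^2\leq\Big(1-\frac{\gamma^2}{500}\Big)\|\mathbf a\|_{\mathbf H}^2.$$

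The proximal map in the $\mathbf H$-norm is nonexpansive. Thus $\Psi$ contracts that norm by the factor $1-\gamma^2/1000$.

Evaluating $\Psi(\mathbf q')$ is problem (6) with $\mathbf d'=\mathbf u(\mathbf q')-\mathbf H\mathbf q'/\mu$. The inverters read the first term by applying $\mathbf q'$ for one step. They know the second from the previous evaluation, and it is zero initially. Since $\|\mathbf H^{-1}\|\leq\mathrm{poly}$, an error in $\mathbf d'$ changes the minimizer by at most $\mathrm{poly}$ times as much. Errors accumulate over the iterations by a further factor $O(\gamma^{-2})$.

Choose the accuracy in Proposition 7, then $\tau$, and then $\sigma$ as sufficiently small inverse powers of $\Gamma$. After $O(\gamma^{-2}\log\Gamma)$ evaluations, the voltage error is at most $\epsilon$, and the inverters hold their set points. By Propositions 6 and 7, each evaluation takes $O(\gamma^{-1}A\log^5\Gamma)$ steps. ∎

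## V. Example Feeders

Three single-phase families compare these bounds with the $\sqrt\kappa$ guarantee of [1].

### A. Uniform Line

**Corollary 2.** *Consider a line of $N$ buses with $\mathbf R_n=\mathbf X_n=b$, zero costs, and an inverter of capacity $\bar q\leq1$ at each bus. If $\sigma>0$ and $4\epsilon+2\sigma<b\bar q$, then*

$$T^\star\geq\frac{N}{\log_2(2+N^2b\bar q/\sigma)}\geq\frac{\sqrt{\kappa(\mathbf X)}}{2\log_2(2+N^2b\bar q/\sigma)}.$$

*Proof.* Take all $2^N$ patterns $P_n\in\{0,\bar q\}$. Each has $\mathbf q^\star=-\mathbf p$ and $\mathbf u(\mathbf q^\star)=\mathbf 0$, so success forces $b|P_n+Q_n^T|\leq2\epsilon$. The phantom with $\Delta=2\sigma/(Nb)$ causes admissible errors. By Proposition 2, two equal records would imply $b\bar q\leq4\epsilon+b\Delta$, which is false. There are at most $(2+2N\bar q/\Delta)^T$ records, which gives the first inequality. The second follows from $\lambda_{\max}(\mathbf X)\leq bN^2$ and $\lambda_{\min}(\mathbf X)\geq b/4$. ∎

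The accelerated step count of [1] is therefore within logarithmic factors of the best possible on this feeder. The tolerance need only be a fraction of the voltage drop that one inverter causes on one line.

### B. Branched Feeders

For a positive diagonal $\mathbf D$ and a sign vector $\mathbf a$, the vectors $\mathbf D^{-1/2}\mathbf 1$ and $\mathbf D^{-1/2}\mathbf a$ have equal length. As in [20], this gives

$$\kappa(\mathbf D^{1/2}\mathbf X\mathbf D^{1/2})\geq\frac{\mathbf 1^\top\mathbf X\mathbf 1}{\mathbf a^\top\mathbf X\mathbf a}.\tag{7}$$

Alternating the signs in depth-first order makes all flows of $\mathbf a$ at most one in magnitude.

Consider a complete binary tree fed through one line, with unit parameters and inverters everywhere. By (7), $\kappa\geq N$ under every diagonal scaling. Yet $A=\log_2(N+1)$. For $\epsilon=N^{-O(1)}$ and sufficiently accurate sensors, Proposition 3 gives $O(\log^7N)$ steps.

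Next, take a trunk of $M-1$ inverter-free buses, with $M$ even. Each trunk bus feeds one inverter through a service line with $b_n=M^2$, and the last feeds two. The first trunk line has $b_n=M^3$ and the others have $b_n=1$. The depth is $M$, and (7) gives $\kappa\geq M^5/(M^3+M)\geq M^2/2$ under every diagonal scaling. However, each unit trunk line has $\rho_n\geq M$, so $A\leq3$. Both the depth and $\sqrt\kappa$ thus greatly overestimate $T^\star$ for large $M$.

## VI. Conclusions

On linearized radial feeders with zero reactive power costs, and in the precision regime of Corollary 1, the best settling time of a local rule equals the attenuation depth up to logarithmic factors and powers of $\gamma$. The upper bound also covers arbitrary costs and binding limits, on one or three phases. The accelerated guarantee of [1] is nearly optimal on lines, but can be improved from polynomial to polylogarithmic on branched feeders.

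The scheme establishes what is possible and is not meant for deployment. It needs exact impedances, a common clock, and very accurate sensors, and it gives no guarantee on intermediate voltages. The exponents were not optimized. Uncertain impedances and the full AC model remain open.

## Appendix

### Proof of Proposition 1

*Flows that regulate exactly.* Put $\mathbf E_n:=\mathbf R_n\mathbf P_n$, so that $\mathbf u=\mathbf W^\top(\mathbf E+\mathbf B\mathbf Q)$. The flows giving $\mathbf u=\mathbf 0$ are $\mathbf Q=-\mathbf G\mathbf E$, where $\mathbf G:=\mathbf W\mathbf X^{-1}\mathbf W^\top$. They satisfy

$$\Gamma^{-2}\|\mathbf Q\|^2\leq\mathbf Q^\top\mathbf B\mathbf Q=-\mathbf Q^\top\mathbf E,\tag{8}$$

so $\|\mathbf G\|\leq\Gamma^2$.

Let $\mathbf E$ be a unit vector supported on line $n$. Summing (1) from the substation to an inverter in $\mathcal D_n$ gives $1\leq\Gamma\sqrt N\|\mathbf Q\|$. Then (8) yields $\|\mathbf Q_n\|\geq\Gamma^{-5}$. In particular, the diagonal blocks of $\mathbf G$ obey

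$$\|\mathbf G_{nn}\mathbf e_1\|\geq\Gamma^{-5}.\tag{9}$$

*Decay.* Keep this $\mathbf E$. For $j$ strictly below $n$, let $\mathcal E_j:=\sum_{k\in\mathcal D_j}\mathbf Q_k^\top\mathbf X_k\mathbf Q_k$. Every bus has $\mathbf q_m=\mathbf 0$ or $\mathbf u_m=\mathbf 0$, so summation by parts gives

$$\mathcal E_j=\sum_{m\in\mathcal D_j}\mathbf q_m^\top(\mathbf u_m-\mathbf u_{\pi_j})=-\mathbf Q_j^\top\mathbf u_{\pi_j}.$$

Applying (5) to each phase and using (2),

$$\frac{\|\mathbf u_{\pi_j}\|^2}{\rho_j}\leq\sum_{k\in\mathcal D_j}\frac{\|\mathbf X_k\mathbf Q_k\|^2}{b_k}\leq\frac{\mathcal E_j}\gamma.$$

Together these imply $\mathcal E_j\leq\rho_j\|\mathbf Q_j\|^2/\gamma$, and hence $\mathbf Q_j^\top\mathbf X_j\mathbf Q_j\geq\gamma^2w_j\mathcal E_j$. Every child $j'$ of $j$ therefore has $\mathcal E_{j'}\leq(1-\gamma^2w_j)\mathcal E_j$. By (8), all these energies are at most $\Gamma^2$.

Set $\beta:=18\gamma^{-2}\log\Gamma$. If $n'$ lies below $n$ and $\Phi_{\pi_{n'}}-\Phi_n\geq\beta$, then $\mathcal E_{n'}\leq\Gamma^{-16}$, so $\|\mathbf G_{n'n}\|\leq\Gamma^{-7}$. Transposing every $\mathbf X_k$ preserves $b_k$ and $\gamma$, and it transposes $\mathbf G$. Hence also

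$$\|\mathbf G_{nn'}\|\leq\Gamma^{-7}.\tag{10}$$

*Load patterns.* Take a path attaining $A$, with first line $n_1$. Let $n_{i+1}$ be the first line on it with $\Phi_{\pi_{n_{i+1}}}-\Phi_{n_i}\geq\beta$, and continue as long as possible. Since $w_n\leq1$, this selects $K\geq A/(\beta+2)$ lines.

For $\mathbf s\in\{0,1\}^K$, put $\mathbf P_{n_i}:=\Gamma^{-4}s_i\mathbf R_{n_i}^{-1}\mathbf e_1$, and set all other $\mathbf P_n$ to zero. Then $\|\mathbf p\|_\infty\leq2\Gamma^{-3}\leq1$. The injections giving $\mathbf u=\mathbf 0$ have entries at most $\sqrt N\|\mathbf Q\|\leq\Gamma^{-1}$. They are feasible, and they equal $\mathbf q^\star$ because the costs vanish. If $\mathbf s$ and $\mathbf s'$ first differ at index $i$, then (9) and (10) give

$$\|\mathbf Q^\star_{n_i}(\mathbf s)-\mathbf Q^\star_{n_i}(\mathbf s')\|\geq\Gamma^{-4}(\Gamma^{-5}-N\Gamma^{-7})\geq\tfrac12\Gamma^{-9}.\tag{11}$$

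*Counting.* Choose $\Delta:=\sigma\Gamma^{-12}$. The phantom has norm at most $\Delta$ and causes an error of norm at most $\Gamma^2\Delta\leq\sigma$ at each bus. In a successful run, $\mathbf a:=\mathbf q^T-\mathbf q^\star$ satisfies

$$\Gamma^{-2}\|\mathbf W\mathbf a\|^2\leq\mathbf a^\top\mathbf X\mathbf a\leq\sqrt{3N}\,\epsilon\|\mathbf a\|.$$

Each injection is a flow minus the flows of the children, so $\|\mathbf a\|\leq2\sqrt N\|\mathbf W\mathbf a\|$. Thus $\|\mathbf W\mathbf a\|\leq4\Gamma^3\epsilon$.

By Proposition 2, equal records would bound the left side of (11) by $8\Gamma^3\epsilon+2\Delta\leq\frac38\Gamma^{-9}$, a contradiction. All $2^K$ records are therefore distinct. Head flows are at most $\Gamma^2$ per phase, so

$$(2+2\Gamma^{14}/\sigma)^{\nu T}\geq2^K,$$

which proves the claim. ∎

### Proof of Remark 1

We may assume $T\leq N$, since $A\leq N$. Add the phantom errors to the Gaussian ones. By the chain rule, the relative entropy between the laws of the two runs is at most $TN(\Gamma^2\Delta)^2/(2\sigma^2)\leq\Gamma^{-18}/2$. By Pinsker's inequality, the rule still meets the tolerance at time $T$ with probability above $1/2$.

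Some fixed realization of the Gaussian errors and of the rule's randomness thus succeeds on more than $2^{K-1}$ patterns. The proof of Proposition 2 applies unchanged to this realization. The number of records is then at least $2^{K-1}+1\geq2^{K/2}$, and the count proceeds as before. ∎

### Proof of Proposition 4

By linearity, we may split $\mathbf a$ into pieces. The piece supported on $\mathcal S$ takes one probe, because it causes no voltage drop inside any $\mathcal D_s$.

Color one child of each non-leaf bus red and its other children blue. Split the rest of $\mathbf a$ into four pieces, according to the colors of the first two buses on the way down from $\mathcal S$. An inverter at a child of $s\in\mathcal S$ takes red as its second color.

Fix one piece, again called $\mathbf a$. Call a child $c$ of $s$ *active* if it has the piece's first color. Give each $s\in\mathcal S$ and each active $c$ a *proxy*. This is the bus's own inverter if it has one. Otherwise the bus has children of both colors, and the proxy is an inverter in a child subtree of the color that the piece does not use. Three probes follow.

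1. Probe with $\mathbf a$. The proxies read the voltages $\mathbf U_s$ and $\mathbf U_c$ at their buses, where $\mathbf U_c-\mathbf U_s=\mathbf X_c\mathbf Q_c$. Inverters at $s$ or in inactive subtrees read $\mathbf U_s$ directly.

2. Probe with $-\mathbf a$, while the proxy of each active $c$ adds $\mathbf X_c^{-1}\mathbf U_c$. The proxy of $s$ adds $-\sum_c\mathbf X_c^{-1}\mathbf U_s$, summed over the active children. Line $c$ now carries $\mathbf X_c^{-1}\mathbf U_s$, and each $\mathcal D_s$ has zero net injection. Since $\mathcal S$ is an antichain, no line at or above $s$ carries flow. The voltage at $c$ is therefore $\mathbf U_s$. Its proxy learns this value after subtracting the known drop between $c$ and itself.

3. Probe with only $\mathbf X_c^{-1}\mathbf U_s$ at the proxies of the active children and $-\sum_c\mathbf X_c^{-1}\mathbf U_s$ at the proxy of $s$. An inverter $k\in\mathcal D_c$ reads $(\mathbf X_c+\mathbf C_k)\mathbf X_c^{-1}\mathbf U_s$. Here $\mathbf C_k$ sums the matrices of the lines below $c$ shared by the paths to $k$ and to the proxy. By (2), this coefficient has a poly-bounded inverse, so $k$ learns $\mathbf U_s$.

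This makes $1+4\cdot3$ probes. There are constantly many linear stages with poly-bounded coefficients, so the error is $\sigma\,\mathrm{poly}$. ∎

### Proof of Proposition 5

Let $\mathcal C$ be an antichain strictly below a bus $k$, with $\Phi_{\pi_c}-\Phi_{\pi_k}\leq1/4$ for all $c\in\mathcal C$. Then $\phi^{(k)}_{\pi_c}\geq3/4$. The currents $\phi^{(k)}_{\pi_c}/\rho_c$ add up to at most $1/\rho_k$, so

$$\sum_{c\in\mathcal C}\frac1{\rho_c}\leq\frac4{3\rho_k}.\tag{12}$$

For unmarked $k$, let $\mathcal C$ consist of the first marked buses below $k$. Then (12) applies and $\mathbf Q_k=\sum_{c\in\mathcal C}\mathbf Q_c$. Cauchy–Schwarz gives

$$b_k\|\mathbf Q_k\|^2\leq\tfrac43w_k\sum_{c\in\mathcal C}\rho_c\|\mathbf Q_c\|^2.$$

The consecutive unmarked lines above any $c$ have total weight below $1/4$. Unmarked lines thus contribute at most $\frac13\|\mathbf q\|_{\mathbf H}^2$. Marked lines have $b_n\leq\rho_n$, and the upper estimate follows.

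For the lower estimate, put $\phi=\phi^{(n)}$. It vanishes at the inverters of $\mathcal D_n$, so summation by parts gives $\mathbf Q_n=\sum_{k\in\mathcal D_n}(\phi_{\pi_k}^2-\phi_k^2)\mathbf Q_k$. Since $0\leq\phi_{\pi_k}^2-\phi_k^2\leq2\phi_{\pi_k}(\phi_{\pi_k}-\phi_k)$, Cauchy–Schwarz and (5) yield

$$\rho_n\|\mathbf Q_n\|^2\leq4\sum_{k\in\mathcal D_n}\phi_{\pi_k}^2b_k\|\mathbf Q_k\|^2\leq4\sum_{k\in\mathcal D_n}e^{-2(\Phi_{\pi_k}-\Phi_{\pi_n})}b_k\|\mathbf Q_k\|^2.$$

For fixed $k$, the marked buses $n$ at or above $k$ have distinct values of $\lfloor4\Phi_{\pi_n}\rfloor$. Their exponential factors add up to at most $1+\sum_{i\geq0}e^{-i/2}<4$. Summing over marked $n$ completes the proof. ∎

### Proof of Proposition 6

Assign a marked bus $n$ to class $(i,j)$ if

$$2^{-i}\leq w_n<2^{1-i}\quad\text{and}\quad\Phi_{\pi_n}\in\mathcal J:=[j\theta_i,(j+1)\theta_i),\qquad\theta_i:=\gamma2^{-i}/4.$$

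There are $O(\log\Gamma)$ values of $i$. Since $n$ is marked, $\Phi_{\pi_n}$ lies within $2^{1-i}$ of a multiple of $1/4$ in $(0,A]$. Hence $O(\gamma^{-1}A\log\Gamma)$ classes are nonempty. It suffices to serve one class $\mathcal K$ in $O(\log\Gamma)$ steps.

The class is an antichain, because $\Phi_n$ lies above $\mathcal J$ for $n\in\mathcal K$. Let $s(n)$ be the highest ancestor of $n$ whose $\Phi$ lies in $\mathcal J$. These ancestors also form an antichain, or all equal the substation.

Let $\mathbf a$ be supported on $\bigcup_{n\in\mathcal K}\mathcal D_n$, and put $\mathbf z_n:=\mathbf X_n\mathbf Q_n$ for its flows. At most two uses of Proposition 4 give all inverters of $\mathcal D_n$ the voltage difference between $n$ and $s(n)$,

$$\mathbf y_n=\mathbf z_n+\sum_k\mathbf X_k\sum_{c\in\mathcal K\cap\mathcal D_k}\mathbf X_c^{-1}\mathbf z_c.$$

Here $k$ ranges over the buses strictly between $s(n)$ and $n$. Their weights total less than $\theta_i$, and (12) applies to each inner sum. Moreover, $\|\mathbf X_c^{-1}\|\leq2^i/(\gamma\rho_c)$. Therefore

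$$\|\mathbf y_n-\mathbf z_n\|\leq\frac43\cdot\frac{2^i}\gamma\,\theta_i\max_c\|\mathbf z_c\|=\frac13\max_c\|\mathbf z_c\|.$$

Start with the entries $a_{n,k}\mathbf e_1$. Repeatedly measure $\mathbf y_n$, and let one designated inverter in $\mathcal D_n$ subtract $\mathbf X_n^{-1}\mathbf y_n$ from its entry. Each repetition divides $\max_n\|\mathbf z_n\|$ by at least three, up to an error $\sigma\,\mathrm{poly}$, and the entries stay poly-bounded.

After $O(\log\Gamma)$ repetitions, the remaining sum in each $\mathcal D_n$ has norm below $\tau/4$. Every inverter there knows the total subtracted within $\tau/4$. Rounding to $\tau\mathbb Z$ recovers the original sum. ∎

### Proof of Proposition 7

Problem (6) separates by phase, so consider one phase. Parents and children now refer to the surrogate tree. Put $\tilde\rho_n:=\rho_n/\mu$, and let $\mathbf L$ be the Laplacian with conductances $1/\tilde\rho_n$, grounded at the substation. Extend $\mathbf q^\circ$ by zero to all marked buses, and solve $\mathbf L\mathbf z^\circ=\mathbf q^\circ$. On $\mathcal I$, we have $\mathbf z^\circ=\mathbf H\mathbf q^\circ/\mu$.

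Define $f_n(s):=\bar q_n\operatorname{sign}(s+d_n')$ if $n\in\mathcal I$ and $|s+d_n'|>c_n$, and $f_n(s):=0$ otherwise. Optimality in (6) and monotonicity of $\partial g$ imply

$$(s-z_n^\circ)(f_n(s)+q_n^\circ)\geq0\quad\text{for all }s.\tag{13}$$

At each non-leaf marked bus, call one child with a largest subtree *heavy* and the others *light*. Following heavy children partitions the marked buses into paths. A path whose head is a child of the substation has level 1, and passing to a light child raises the level by one. Levels are at most $\Lambda:=1+\lfloor\log_2N\rfloor$.

Each path ends at a leaf, whose inverter is its *leader*. The leader belongs to $\mathcal D_n$ for every $n$ on or above its path, so it takes part in the sums at those buses.

*One epoch.* Suppose that all inverters of $\mathcal D_n$ know an estimate $\hat z_n$ with $|\hat z_n-z_n^\circ|\leq\eta$, for every marked $n$. Set $h:=\eta/(4\Lambda)$, and assume

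$$(N^3\max_n\tilde\rho_n+\Lambda)\tau\leq h.\tag{14}$$

Write $[\cdot]$ for rounding to the nearest point of $\tau\mathbb Z$.

Process the levels from $\Lambda$ to 1. At each bus $n$ of the current level, use sum rounds to compute

$$[f_n(s)]+\sum_{c\text{ light child of }n}[J_c(s)]\qquad\text{at }s=\hat z_n+jh,\quad|j|\leq6\Lambda.$$

The function $J_c$, defined next, is known to the leader of the path headed by $c$. Let $F_n$ interpolate these samples linearly and be constant beyond them. For a boundary value $s$ at the parent of its path's head, each leader defines $\boldsymbol\zeta(s)$ by

$$\frac{\zeta_n-\zeta_{n^-}}{\tilde\rho_n}+\frac{\zeta_n-\zeta_{n^+}}{\tilde\rho_{n^+}}+F_n(\zeta_n)=0\quad\text{for all }n\text{ on the path}.\tag{15}$$

Here $n^-$ is the parent and $n^+$ the heavy child, and the second term is absent at the leaf. For the head $c$, put

$$J_c(s):=\frac{s-\zeta_c(s)}{\tilde\rho_c}=\sum_{n\text{ on the path}}F_n(\zeta_n(s)).$$

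If the $F_n$ are nondecreasing, (15) is the optimality condition of a strongly convex function and has a unique solution. Call $\boldsymbol\zeta'$ a *supersolution* if it makes all left sides nonnegative. If its boundary value is at least $s$, then $\boldsymbol\zeta(s)\leq\boldsymbol\zeta'$. Otherwise, subtracting the two relations at the highest bus maximizing $\zeta_n-\zeta_n'$ gives a contradiction. This comparison shows that $\boldsymbol\zeta(s)$ and $J_c(s)$ are nondecreasing, and by induction so are all $F_n$. The sum formula bounds every $|J_c|$ by $N(\Gamma+2\tau)$.

Now process the levels from 1 to $\Lambda$. Each leader takes $s$ to be the new estimate at its head's parent, or zero at the substation. It broadcasts the new estimate $[\zeta_n(s)]$ to $\mathcal D_n$, for each $n$ on its path. The epoch uses $O(\Lambda^2)$ sum rounds.

*The error halves.* Define $\bar{\mathbf z}$ by $\mathbf L\bar{\mathbf z}=\mathbf q^\circ+N\tau\mathbf 1$, with $\bar z_0=0$. By (14), $0\leq\bar z_n-z_n^\circ\leq h-\Lambda\tau$. We claim that on a path of level $\Lambda+1-k$, the vector $\bar{\mathbf z}+\chi\mathbf 1$ is a supersolution for every $\chi\geq kh$.

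Use induction on $k\geq1$, and let $n$ lie on such a path. The point $\bar z_n+kh$ is within $3\eta/2$ of $\hat z_n$, so it lies in the sampled range. Hence some sample point $s$ satisfies

$$z_n^\circ\leq\bar z_n+(k-1)h<s\leq\bar z_n+kh.$$

By (13), $f_n(s)\geq-q_n^\circ$. Light children exist only if $k\geq2$. For such a child $c$, the induction hypothesis and comparison give

$$J_c(s)\geq J_c(\bar z_n+(k-1)h)\geq(\bar z_n-\bar z_c)/\tilde\rho_c.$$

Rounding loses at most $N\tau$, and $F_n(\bar z_n+\chi)\geq F_n(s)$. The left side of (15) at $\bar{\mathbf z}+\chi\mathbf 1$ is therefore at least $(\mathbf L\bar{\mathbf z})_n-q_n^\circ-N\tau=0$. This proves the claim.

By comparison and induction on the level $\ell$, the new estimates are at most

$$\bar z_n+\Lambda h+\ell\tau\leq z_n^\circ+(\Lambda+1)h\leq z_n^\circ+\eta/2.$$

Reversing all signs gives the matching lower estimate.

*Completion.* Start from $\hat{\mathbf z}=\mathbf 0$ and $\eta=N^2\Gamma\max_n\tilde\rho_n$. Any accuracy $1/\mathrm{poly}$ is reached in $O(\log\Gamma)$ epochs, and a single $\tau=1/\mathrm{poly}$ satisfies (14) throughout. All transmitted numbers are poly-bounded.

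Inverter $n$ knows $\hat z_n$ and $\hat z_{n^-}$. One more sum round gives it $\sum_c[(\hat z_n-\hat z_c)/\tilde\rho_c]$ over all its children, each term being supplied by the leader of the path through $c$. It thus obtains $(\mathbf L\hat{\mathbf z})_n$ within $N\tau$, and hence $q_n^\circ$ within $(\eta+\tau)\,\mathrm{poly}$. Projecting onto the limits does not increase this error. ∎
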